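# MARGINAL VALUES, FIXED GENERIC TILTS, AND NONDEGENERATE NEIGHBORING PROBLEMS IN NONCONVEX OPTIMIZATION

Claude

*Autonomous unpublished manuscript*

A generic but fixed linear term is added to the objective of a nonlinear program which has $\mathcal C^2$ data and satisfies a boundedness condition. If the constraint gradients are linearly independent almost everywhere, then at every feasible value of the remaining parameters, each limiting subgradient of the optimal value function is a limit of gradients taken at nondegenerate problems. The function may be discontinuous, and no convex hull is needed. For analytic data and a continuous optimal value, but possibly dependent constraints, we determine the numbers of variables, equations and inequalities for which such gradients always generate the Clarke subgradients. For analytic data and independent constraints, square integrability of the gradients on a connected open set containing a feasible parameter makes the optimal value their integral along almost every segment in that set. The exponent 2 is sharp.

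**1. Introduction.** Let $p:R^\mu\to(-\infty,+\infty]$ be lower semicontinuous and finite at $\bar\theta$. A vector $\pi$ is a *proximal subgradient* of $p$ at $\bar\theta$ if, for some $c\geq0$,

$$p(\theta)\geq p(\bar\theta)+\pi\cdot(\theta-\bar\theta)-c|\theta-\bar\theta|^2\quad\text{for all }\theta\text{ near }\bar\theta. \tag{1}$$

Consider sequences $\theta^k\to\bar\theta$ with $p(\theta^k)\to p(\bar\theta)$, together with proximal subgradients $\pi^k$ at $\theta^k$. The limits of $\pi^k$ form the set $Y(\bar\theta)$ of *limiting subgradients*. The limits of $\lambda_k\pi^k$ with $\lambda_k\downarrow0$ form a cone $Y_0(\bar\theta)$. Rockafellar [1, Theorem 1 and Corollary] showed that $0\in Y_0(\bar\theta)$, that Clarke's subgradient set is

$$\partial p(\bar\theta)=\operatorname{cl\,co}[Y(\bar\theta)+Y_0(\bar\theta)], \tag{2}$$

and that $p$ is Lipschitz continuous near $\bar\theta$ if and only if $Y_0(\bar\theta)=\{0\}$.

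As in [1, §4], we are concerned with the optimal value $p_w(\theta)$ in the problem

$$(Q_{w,\theta})\quad\begin{cases}\text{minimize } f_0(v,x)+w\cdot x\text{ over }x\in R^n\text{ subject to}\\ f_i(v,x)+u_i\leq0\ \ (1\leq i\leq s),\qquad f_i(v,x)+u_i=0\ \ (s<i\leq m).\end{cases}$$

Here $w$ is the *tilt*, and $\theta=(u,v)\in R^m\times R^d=R^\mu$, with $m\geq1$ and $d\geq0$. We call $\theta$ *feasible* if the constraints can be met. Optimality always means global optimality. Throughout, the functions $f_i$ are of class $\mathcal C^2$, and we assume:

$$\begin{gathered}\text{for all }\rho,\alpha\in R,\text{ the pairs }(\theta,x)\text{ with }|\theta|\leq\rho,\ x\text{ feasible for }\theta,\\ \text{and }f_0(v,x)-\rho|x|\leq\alpha\text{ form a bounded set.}\end{gathered} \tag{3}$$

Then $p_w$ is lower semicontinuous and feasible problems have optimal solutions. Moreover,

$$\begin{gathered}\text{if }\theta^k\to\bar\theta,\ \limsup p_w(\theta^k)\leq p_w(\bar\theta)<\infty,\text{ and }x^k\text{ is optimal for }\theta^k,\\ \text{then }\{x^k\}\text{ is bounded and its cluster points are optimal for }\bar\theta.\end{gathered} \tag{4}$$

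Let $l(v,x,y)=f_0(v,x)+\sum y_if_i(v,x)$. For a feasible $x$, let $J$ be the set of active indices, equations included. The classical conditions on $(x,y)$ are the following.

(a) $\nabla_xl(v,x,y)+w=0$, with $y_i\geq0$ for $i\leq s$ and $y_i=0$ for $i\notin J$.

(b) $h\cdot\nabla^2_xl(v,x,y)h>0$ for each $h\neq0$ such that $\nabla_xf_i(v,x)\cdot h\leq0$ for $i\in J$, with equality when $i>s$ or $y_i>0$.

(c) $y_i>0$ for every active inequality.

(d) The gradients $\nabla_xf_i(v,x)$, $i\in J$, are linearly independent.

Under (a), we call $y$ a *multiplier* for $x$, and $\pi=(y,\nabla_vl(v,x,y))$ the *price vector* of $(x,y)$. The pair is *strict* if $x$ is the unique optimal solution and (a), (b), (c) hold. The problem is *nondegenerate* if it has a strict pair satisfying (d).

The set $\Omega_w$ of all $\theta$ giving nondegenerate problems is open. On it $p_w$ is of class $\mathcal C^2$, with the price vector as its gradient. This is the first assertion of [1, Theorem 4], whose proof needs only $\mathcal C^2$ data. Define $G(\bar\theta)$ and $G_0(\bar\theta)$ in the same way as $Y(\bar\theta)$ and $Y_0(\bar\theta)$ for $p_w$, but admitting only $\theta^k\in\Omega_w$ and $\pi^k=\nabla p_w(\theta^k)$. Clearly $G\subset Y$ and $G_0\subset Y_0$.

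Theorem 3 of [1] describes marginal values through neighboring problems satisfying (a) and (b). These neighbors may have a different tilt and may be degenerate, so their multipliers need not be derivatives of $p_w$. Theorem 4 of [1] says that, for smooth enough data, almost all feasible problems are nondegenerate. It gives no information about the others. The two theorems leave a question between them: *with the tilt held fixed, do the nondegenerate problems determine the marginal values of all the rest?* Specifically, we ask whether

$$Y(\bar\theta)=G(\bar\theta)\quad\text{and}\quad Y_0(\bar\theta)=G_0(\bar\theta), \tag{6}$$

or at least

$$\partial p_w(\bar\theta)=\operatorname{cl\,co}[G(\bar\theta)+G_0(\bar\theta)]. \tag{7}$$

Functions in general do not behave this way. The gradients of $|\theta|$ on $R$ miss all but two of its subgradients at 0, and those of the indicator function of a half-line do not detect the endpoint at all.

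We show in Theorem 1 that one generic tilt serves for all $\bar\theta$ at once. Theorem 2 then gives (6) at every feasible $\bar\theta$, provided the constraint gradients are linearly independent at almost every point of the space. For analytic data, independence at a single point suffices and is also necessary. Theorem 3 treats dependent constraints, under a rank condition satisfied by analytic data. For a generic tilt and continuous $p_w$, formula (7) holds when there are only equations or only inequalities, but it can fail for one equation and two inequalities. Theorem 4, for analytic data and independent constraints, measures the set of nondegenerate problems whose large prices reveal a singularity.

Clarke [2] proved the convexified gradient formula for Lipschitz functions, and Burke, Lewis and Overton [3] studied gradient sampling beyond that class. The closest exact result is that of Drusvyatskiy, Ioffe and Lewis [4]. They treat stratifiable, directionally Lipschitzian functions satisfying a continuity condition, and recover the Clarke subgradients from convex hulls of gradient limits and normals to the domain. Theorem 2 needs none of these three hypotheses, and (6) involves neither convex hulls nor normals. Multiplier rules such as those in [5], [6] give outer estimates for the subgradients.

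The genericity theorems in [7], [8] discard exceptional right-hand sides along with exceptional tilts, whereas we keep all right-hand sides. Square-root singularities like those in §5 appear in the classification by Jongen, Jonker and Twilt [9] of one-parameter families whose data are all generic. Our main device is to tilt a function so that its minimizer avoids a given null set. This is the idea of Jensen's lemma [10], which we apply to the quadratic penalty underlying the augmented Lagrangian of [1].

In §§2–4, *negligible* may be read either as "of Lebesgue measure zero" or as "of first Baire category," provided the same reading is used in hypothesis and conclusion.

**2. Subgradient formula with a fixed tilt.** Besides fixing $w$, the following theorem keeps the solutions of the neighboring problems out of any prescribed negligible set.

THEOREM 1. *Let $N\subset R^d\times R^n$ be negligible. There is a negligible set $W\subset R^n$ with the following property. For every $w\notin W$ and every feasible $\bar\theta$, the sets $Y(\bar\theta)$ and $Y_0(\bar\theta)$ for $p_w$ are unchanged if, in their definitions, $\pi^k$ is taken to be the price vector of a strict pair $(x^k,y^k)$ for $(Q_{w,\theta^k})$ with $(v^k,x^k)\notin N$.*

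We need two lemmas. The first is essentially contained in [1, §4], and we include a direct proof.

LEMMA 1. *If $\bar x$ is the unique optimal solution to $(Q_{w,\bar\theta})$ and $(\bar x,\bar y)$ satisfies* (a) *and* (b)*, then its price vector is a proximal subgradient of $p_w$ at $\bar\theta$.*

PROOF. Otherwise there are points $\theta^k\to\bar\theta$ violating (1) with $c=k$. By (4), corresponding optimal solutions $x^k$ converge to $\bar x$. Put

$$L(v,x)=l(v,x,\bar y)+w\cdot x,\qquad \sigma_i^k=-f_i(v^k,x^k)-u_i^k,\qquad \Delta^k=(v^k-\bar v,\,x^k-\bar x).$$

Then $p_w(\theta^k)=L(v^k,x^k)+\bar y\cdot(u^k+\sigma^k)$ and $p_w(\bar\theta)=L(\bar v,\bar x)+\bar y\cdot\bar u$. Since $\nabla_xL(\bar v,\bar x)=0$, the violation of (1) reads

$$\tfrac12\Delta^k\cdot\nabla^2L(\bar v,\bar x)\Delta^k+o(|\Delta^k|^2)+\sum_i\bar y_i\sigma_i^k+k|\theta^k-\bar\theta|^2<0.$$

Each $\bar y_i\sigma_i^k$ is nonnegative. Hence $\Delta^k\neq0$, $|\theta^k-\bar\theta|=o(|\Delta^k|)$, and $\bar y_i\sigma_i^k=O(|\Delta^k|^2)$. Along a subsequence, $\Delta^k/|\Delta^k|$ tends to a unit vector $(0,h)$ with $h\cdot\nabla_x^2l(\bar v,\bar x,\bar y)h\leq0$. For active $i$ we have

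$$\nabla_xf_i(\bar v,\bar x)\cdot h=-\lim\sigma_i^k/|\Delta^k|\leq0,$$

with equality if $i>s$ or $\bar y_i>0$. This contradicts (b). ∎

Let $r$ be a positive integer, and let $B\subset R^\mu$ be a closed ball with rational center and radius which contains a feasible point. There are countably many such pairs $(r,B)$. For $\xi=(a,b)\in R^m\times R^d$, consider the problem

$$\text{minimize } f_0(v,x)+w\cdot x+\tfrac r2|\theta-\xi|^2\ \text{ over }\theta\in B\text{ and }x\text{ feasible for }\theta. \tag{8}$$

It has a solution by (3).

LEMMA 2. *Given a negligible $N$, there is a negligible set $E\subset R^n\times R^\mu$ such that the following holds for all $(w,\xi)\notin E$ and all $(r,B)$. If $(\theta,x)$ solves* (8) *and $\theta\in\operatorname{int}B$, then $(v,x)\notin N$, and $x$ belongs to a strict pair for $(Q_{w,\theta})$ with price vector $r(\xi-\theta)$.*

PROOF. It suffices to construct $E$ for one pair $(r,B)$. The value of (8), less $\frac r2|\xi|^2$, is a finite concave function of $(w,\xi)$. Every solution $(\theta,x)$ furnishes a supergradient $(x,-r\theta)$ of this function. The solution is therefore unique outside the set $E_0$ of points of nondifferentiability, which is negligible in both senses.

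For each index set $J\supset\{s+1,\dots,m\}$, define

$$\Psi_J(x,v,a)=f_0(v,x)+\tfrac r2|v|^2+\tfrac r2\sum_{i\in J}[f_i(v,x)+a_i]^2,$$

$$F_J(x,v,a)=(-\nabla_x\Psi_J,\ a,\ r^{-1}\nabla_v\Psi_J).$$

Then $F_J$ is a $\mathcal C^1$ mapping of $R^{n+\mu}$ into itself. Its critical set $Z_J$ is the set where the Hessian of $\Psi_J$ in $(x,v)$ is singular. By Sard's theorem in equal dimensions, $F_J(Z_J)$ has measure zero. Being $\sigma$-compact, it is also of first category.

Let $K$ be the negligible set of all $(x,v,a)$ such that either $(v,x)\in N$, or $f_i(v,x)+a_i=0$ for some $i\leq s$. Off $Z_J$ the mapping $F_J$ is a local diffeomorphism, so $F_J(K\setminus Z_J)$ is negligible. Thus

$$E=E_0\cup\bigcup_JF_J(Z_J\cup K)$$

is negligible.

Suppose that $(w,\xi)\notin E$ and that $(\theta,x)$ solves (8) with $\theta\in\operatorname{int}B$. Uniqueness in (8) implies that $x$ is the unique optimal solution to $(Q_{w,\theta})$. The vector $u$ minimizes $|u-a|$ locally, hence globally, over the convex set of right-hand sides for which $(v,x)$ satisfies the constraints. Therefore $u=a-y/r$, where

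$$y_i=r\max\{f_i(v,x)+a_i,0\}\ \ (i\leq s),\qquad y_i=r[f_i(v,x)+a_i]\ \ (i>s).$$

This expression for $u$ is continuous in $(x,v)$, and $\theta$ is interior to $B$. Consequently $(x,v)$ is an unconstrained local minimizer of

$$\Phi=f_0+w\cdot x+\tfrac r2|v-b|^2+\tfrac r2\sum_{i\leq s}\max\{f_i+a_i,0\}^2+\tfrac r2\sum_{i>s}[f_i+a_i]^2.$$

The equation $\nabla\Phi=0$ says that $\nabla_xl+w=0$ and $\nabla_vl=r(b-v)$. This gives (a) and the stated price vector.

The active set $J$ consists of the equations and of those $i\leq s$ with $f_i(v,x)+a_i\geq0$. For this $J$, the equation $\nabla\Phi=0$ also says that $F_J(x,v,a)=(w,\xi)$. Hence $(x,v,a)\notin Z_J\cup K$.

Since $(x,v,a)\notin K$, we have $(v,x)\notin N$ and (c). For the same reason, $\Phi$ differs from $\Psi_J(\cdot,\cdot,a)$ by an affine function near $(x,v)$. Its Hessian at this point is positive semidefinite and nonsingular, so it is positive definite. So is the block

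$$\nabla_x^2l+r\sum_{i\in J}\nabla_xf_i\,\nabla_xf_i^T.$$

In view of (c), this proves (b). ∎

PROOF OF THEOREM 1. Let $W$ be the set of $w$ for which the section $\{\xi\mid(w,\xi)\in E\}$ is not negligible. It is negligible by the theorem of Fubini or of Kuratowski and Ulam [11, Chapters 14, 15]. Fix $w\notin W$.

By Lemma 1, strict pairs produce only elements of $Y$ and $Y_0$. For the converse, diagonalization reduces the matter to approximating a single proximal subgradient $\bar\pi$ at a point $\bar\theta$.

Choose $B$ so that $\bar\theta\in\operatorname{int}B$ and (1) holds for $\bar\pi$ on $B$. Take $r>2c$ and $\bar\xi=\bar\theta+\bar\pi/r$. On $B$ we then have

$$p_w(\theta)+\tfrac r2|\theta-\bar\xi|^2\geq p_w(\bar\theta)+\tfrac r2|\bar\theta-\bar\xi|^2+(\tfrac r2-c)|\theta-\bar\theta|^2.$$

Thus every solution of (8) for $(w,\bar\xi)$ has $\theta=\bar\theta$.

Select $\xi^k\to\bar\xi$ with $(w,\xi^k)\notin E$, and let $(\theta^k,x^k)$ solve the corresponding problems (8). These solutions are bounded by (3), and their cluster points solve the limiting problem. Hence $\theta^k\to\bar\theta$ and $p_w(\theta^k)\to p_w(\bar\theta)$. For large $k$, Lemma 2 supplies strict pairs with $(v^k,x^k)\notin N$ and price vectors $r(\xi^k-\theta^k)\to\bar\pi$. ∎

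For later use, multiply (a) by $\lambda_k$ along these sequences and apply (4). It follows that, for $w\notin W$, every nonzero element of $Y_0(\bar\theta)$ has the form $(\eta,\sum\eta_i\nabla_vf_i(\bar v,\bar x))$, where $\bar x$ is optimal and

$$\eta\neq0,\quad\sum\eta_i\nabla_xf_i(\bar v,\bar x)=0,\quad\eta_i\geq0\ (i\leq s),\quad\eta_i=0\ (i\text{ inactive at }\bar x). \tag{9}$$

REMARK. For an arbitrary $w$, the same proof works with $(w^k,\xi^k)\to(w,\bar\xi)$ chosen outside $E$. Every pair as in Lemma 1 is therefore a limit of strict pairs avoiding $N$. Suppose the $m$ constraint gradients are linearly independent on a dense set. Then $N$ can be taken to be the closed, nowhere dense set where they are dependent. In that case the neighboring problems in [1, Theorem 3] may all be required to be nondegenerate, with no exceptional tilts.

**3. Independent constraints and limits of gradients.** Call an index set $J$ *independent* if the gradients $\nabla_xf_i(v,x)$, $i\in J$, are linearly independent for all $(v,x)$ outside a negligible set. For analytic constraints this amounts to linear independence at one point, because a minor which does not vanish identically has a negligible zero set. The gradients are allowed to be dependent, or even to vanish, at the optimal solutions.

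THEOREM 2. *For all $w$ outside a negligible set,* (6) *holds at every feasible $\bar\theta$ for which each optimal solution has an independent active set. In particular, if $\{1,\dots,m\}$ is independent, it holds at every feasible $\bar\theta$.*

*If instead the $m$ constraint gradients are linearly dependent everywhere, then for every $w$ there is a feasible $\bar\theta$ with $Y(\bar\theta)\neq G(\bar\theta)$.*

COROLLARY. *Let $\{1,\dots,m\}$ be independent. For all $w$ outside a negligible set and every feasible $\bar\theta$, formula* (7) *holds, and $p_w$ is Lipschitz continuous near $\bar\theta$ if and only if $G_0(\bar\theta)=\{0\}$. When it is not, there are nondegenerate problems with $\theta^k\to\bar\theta$, $p_w(\theta^k)\to p_w(\bar\theta)$, and multipliers satisfying $|y^k|\to\infty$.*

Under these hypotheses, then, a jump in value or a loss of feasibility at a feasible $\bar\theta$ is always accompanied by unbounded prices in nondegenerate problems. The corollary follows at once from (6), (9), and the results of [1] recalled in §1.

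PROOF OF THEOREM 2. Let $N$ be the union, over all independent $J$, of the sets where the gradients indexed by $J$ are linearly dependent. Apply Theorem 1. In any of the sequences it provides, we may suppose by (4) that $x^k$ converges to an optimal solution $\bar x$. For large $k$ the active set at $x^k$ is contained in that at $\bar x$. Since $(v^k,x^k)\notin N$, condition (d) holds. Thus $\theta^k\in\Omega_w$ and $\pi^k=\nabla p_w(\theta^k)$, which proves (6).

For the last assertion, take any $w$ and any feasible $\theta^0$. Define

$$\psi(\theta)=\sum_{i\leq s}\frac1{1+\theta_i-\theta_i^0}+\sum_{s<i\leq\mu}\frac1{1-(\theta_i-\theta_i^0)^2}$$

on the open set $O$ where all the denominators are positive. If $x$ is feasible for $\theta\in O$, it remains feasible when $u_i$ is lowered to $u_i^0-1$ for all $i\leq s$. By (3), such points $x$ with objective value at most a given $\alpha$ form a bounded set. The corresponding $\theta$ are bounded too, because $u_i\leq-f_i(v,x)$.

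It follows that $p_w$ is bounded below on $O$ and that $p_w+\psi$ attains its minimum over $O$ at some $\bar\theta$. The vector $-\nabla\psi(\bar\theta)$ is a proximal subgradient, and its first $s$ components are positive. On the other hand, every nondegenerate problem has an inactive inequality, since the full family of gradients is dependent. Hence every element of $G(\bar\theta)$ has a zero among its first $s$ components. (If $s=0$, then $G(\bar\theta)$ is empty.) ∎

A generic tilt does not make the degenerate problems disappear. Consider

$$\text{minimize }\tfrac12(x-v)^2+wx\quad\text{subject to }x^2+u\leq0. \tag{10}$$

For every $w$, the point $\bar\theta=(0,w)$ is on the boundary of the feasible parameters, and $Y(\bar\theta)=[0,\infty)\times\{w\}$. For $u<0$ the multiplier is

$$y=\tfrac12\max\{|v-w|/\sqrt{-u}-1,\,0\}.$$

Every point of the half-line is indeed a limit of gradients, obtained by approaching $\bar\theta$ along a suitable parabola.

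Exceptional tilts must be allowed. Freeze $v=0$ in (10), so that $d=0$, and take $w=0$. Then $Y(0)=[0,\infty)$, while $G(0)=G_0(0)=\{0\}$.

Nor does independence on a dense set give the conclusion for almost every tilt. Take $n=m=1$, $s=d=0$ and $f_0=x^2/2$. Let $f_1$ be a $\mathcal C^\infty$ increasing function whose derivative vanishes exactly on a Cantor set $C$ of positive measure. If $\bar x\in C$ and $w=-\bar x$, then $p_w$ has its minimum at $\bar u=-f_1(\bar x)$, so $0\in Y(\bar u)$. The nondegenerate multipliers are $-(x-\bar x)/f_1'(x)$, and $f_1'(x)=o(|x-\bar x|)$. Thus $G(\bar u)=\emptyset$.

**4. Dependent constraints.** Without independence, feasibility can be lost while the prices stay bounded, as with the constraints $x+u_1\leq0$, $-x+u_2\leq0$. We therefore assume continuity of $p_w$ and ask whether (7) survives. The answer depends on $n$, $s$, and the number $e=m-s$ of equations. We use the condition:

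$$\begin{gathered}\text{outside a negligible set of points }(v,x),\text{ every subfamily of}\\ \nabla_xf_1,\dots,\nabla_xf_m\text{ has locally constant rank.}\end{gathered} \tag{11}$$

In the category sense this always holds, because rank is lower semicontinuous and takes finitely many values. In the measure sense it holds for analytic constraints.

THEOREM 3. *Assume* (11). *For all $w$ outside a negligible set, the following are true at every $\bar\theta$ having a neighborhood on which $p_w$ is finite and continuous.*

(i) *If $s\leq1$ or $e\geq n$, then* (6) *holds.*

(ii) *If $e=0$, or more generally if the gradients of the equations are linearly independent at every optimal solution, then* (7) *holds.*

*For all remaining dimensions, namely $s\geq2$ and $1\leq e<n$, there are polynomial data satisfying* (3) *such that, for every $w$, the function $p_w$ is finite and continuous everywhere and* (7) *fails at some point.*

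For semialgebraic data, (ii) is essentially covered by [4]. The proof below needs no stratification.

PROOF. Apply Theorem 1 with $N$ the exceptional set in (11), and call a strict pair *regular* if $(v,x)\notin N$. Fix $w\notin W$, write $p=p_w$, and let $U$ be an open neighborhood of $\bar\theta$ on which $p$ is finite and continuous. If $(\hat x,\hat y)$ is regular for $\hat\theta\in U$ and has active set $J$, then (4) shows:

$$\begin{gathered}\text{as }\theta\to\hat\theta,\text{ optimal solutions exist and converge to }\hat x,\\ \text{and their active sets are eventually contained in }J.\end{gathered} \tag{12}$$

To prove (i), it is enough to show that such a pair satisfies (d). The gradients of the equations are linearly independent at $(\hat v,\hat x)$. Otherwise, by the constant rank theorem, the right-hand sides for which the equations can be solved near $\hat x$ with $v=\hat v$ would lie in a manifold of positive codimension, contrary to (12).

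Suppose (d) fails, and either $s\leq1$ or $e\geq n$. Then the gradient of some active inequality $j$ is in the span of the gradients of the equations. Constant rank makes this true throughout a neighborhood. Hence $f_j(\hat v,\cdot)$ is constant near $\hat x$ on the manifold defined by the equations. Any increase in $u_j$ alone now removes all feasible points from a fixed neighborhood of $\hat x$. This again contradicts (12), and (i) is proved.

For (ii), we first establish the following claim for every open $U'\subset U$, every $\zeta\neq0$ and every $\alpha\in R$:

$$\begin{gathered}\text{if }\zeta\cdot\nabla p\leq\alpha\text{ on }U'\cap\Omega_w,\text{ then }\zeta\cdot\pi\leq\alpha\\ \text{for every proximal subgradient }\pi\text{ at a point of }U'.\end{gathered} \tag{13}$$

If the claim is false, Theorem 1 yields a regular pair at some $\hat\theta\in U'$ whose price vector satisfies $\zeta\cdot\hat\pi>\alpha$. Choose one whose active set $J$ has the fewest elements. It cannot satisfy (d). The mapping

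$$(v,x)\mapsto\big((-f_i(v,x))_{i\in J},\ v\big)$$

therefore has constant rank less than $|J|+d$ near $(\hat v,\hat x)$. By the constant rank theorem and (12), there are an open ball $U''\subset U'$ around $\hat\theta$ and a relatively closed $\mathcal C^1$ hypersurface $H\subset U''$ with this property: for $\theta\in U''\setminus H$, the active set of every optimal solution is a proper subset of $J$.

By the choice of $J$, all regular pairs over $U''\setminus H$ have $\zeta\cdot\pi\leq\alpha$. By Theorem 1, so do all proximal subgradients there. The monotonicity criterion of Clarke, Stern and Wolenski [12] states that such a bound on an open set makes $p(\theta+t\zeta)-\alpha t$ nonincreasing in $t$ along every segment in that set.

Apply Sard's theorem to the projection of $H$ along $\zeta$. It shows that almost every line parallel to $\zeta$ meets $H$ only in isolated points. Continuity of $p$ extends the monotonicity across these points, and then to all lines parallel to $\zeta$ in $U''$. On the line through $\hat\theta$, this contradicts $\zeta\cdot\hat\pi>\alpha$ and Lemma 1. Thus (13) holds.

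In view of (i), we may suppose $s\geq1$. Let $\zeta^0$ have its first $s$ components equal to $-1$ and the others zero. Omitting the argument $\bar\theta$, we have $\zeta^0\cdot\pi\leq0$ on $G$. By (9) and the hypothesis of (ii), $\zeta^0\cdot\pi<0$ on $G_0\setminus\{0\}$.

Consider any $\zeta\neq0$ with $\zeta\cdot\pi<0$ on $G_0\setminus\{0\}$, and any real $\alpha>\sup_{\pi\in G}\zeta\cdot\pi$. Then $\zeta\cdot\nabla p\leq\alpha$ on $\Omega_w$ near $\bar\theta$. Indeed, a sequence violating this would yield either an element of $G$ with $\zeta\cdot\pi\geq\alpha$ or a unit vector in $G_0$ with $\zeta\cdot\pi\geq0$. From (13) we get $\zeta\cdot\pi\leq\alpha$ on $Y$ and $\zeta\cdot\pi\leq0$ on $Y_0$. Hence (2) gives

$$\sup_{\pi\in\partial p}\zeta\cdot\pi\leq\sup_{\pi\in G}\zeta\cdot\pi. \tag{14}$$

If $G=\emptyset$, the choice $\zeta=\zeta^0$ shows that $\partial p=\emptyset$. Otherwise, suppose some point of $\partial p$ lies outside $\operatorname{cl\,co}[G+G_0]$. Separate it strongly from that set by a vector $\zeta$, which necessarily has $\zeta\cdot\pi\leq0$ on $G_0$. For small $\epsilon>0$, inequality (14) applies to $\zeta+\epsilon\zeta^0$ and is violated. This proves (ii).

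Finally, let $s\geq2$ and $1\leq e<n$. Take $f_0=|x|^2/2$ and

$$f_1=x_n+x_1,\qquad f_2=x_n-x_1,\qquad f_i=x_n\ \ (3\leq i\leq s),$$

$$f_{s+1}=x_1^3,\qquad f_{s+j}=x_j\ \ (2\leq j\leq e).$$

The equations determine $x_1,\dots,x_e$ continuously from $u$. The unique optimal solution has $x_j=-w_j$ for $e<j<n$, and

$$x_n=\min\{-w_n,\ -x_1-u_1,\ x_1-u_2,\ -u_3,\dots,-u_s\}.$$

So $p_w$ is finite and continuous. Given $w$, take $\beta>|w_1|+w_n$. Let $\bar u_1=\bar u_2=\beta$, let $\bar u_i=\beta-1$ for $3\leq i\leq s$, and set the other parameters to zero. At this $\bar\theta$ the solution has $x_1=0$ and $x_n=-\beta$. Near $\bar\theta$ the inequalities with $i\geq3$ are inactive, and (a) requires

$$y_1+y_2=-x_n-w_n,\qquad y_1-y_2+3x_1^2y_{s+1}=-x_1-w_1.$$

At $\bar\theta$ these equations give $y_1,y_2>0$, and $\nabla^2_xl$ is the identity. Hence $\partial p_w(\bar\theta)\neq\emptyset$ by Lemma 1.

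In a nondegenerate neighbor, the first two inequalities cannot both be active, since $\nabla_xf_1,\nabla_xf_2,\nabla_xf_{s+1}$ lie in a plane. Therefore, as such neighbors approach $\bar\theta$,

$$|y_1-y_2|=y_1+y_2\to\beta-w_n>|w_1|.$$

Thus $3x_1^2y_{s+1}$ stays away from zero, and $|y_{s+1}|\to\infty$. We conclude that $G(\bar\theta)=\emptyset$, and (7) fails. ∎

**5. An integrability result.** The corollary in §3 leaves open the possibility that the large prices are confined to a very thin set. For analytic data we can bound the size of this set from below. Let $\Sigma_w$ be the set of feasible $\theta$ near which $p_w$ is not Lipschitz continuous. It contains all feasible points of discontinuity, including those on the boundary of the feasible parameters. Write $\mathcal H^j$ for $j$-dimensional Hausdorff measure.

THEOREM 4. *Suppose $f_0,\dots,f_m$ are real analytic and the $m$ constraint gradients are linearly independent at some point. For almost every $w$ the following holds. If $U\subset R^\mu$ is open and $\mathcal H^{\mu-1}(U\cap\Sigma_w)>0$, there is a $c>0$ such that*

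$$\operatorname{meas}\{\theta\in U\cap\Omega_w\mid|\nabla p_w(\theta)|>T\}\geq c/T^2\quad\text{for all large }T. \tag{15}$$

COROLLARY. *Under the same hypotheses, almost every $w$ has the following property. Let $U$ be any connected open set containing a feasible point, and suppose*

$$\int_{U\cap\Omega_w}|\nabla p_w|^2\,d\theta<\infty.$$

*Then almost every point of $U$ is feasible and belongs to $\Omega_w$. For each $\zeta$, and almost every $\theta$ with $[\theta,\theta+\zeta]\subset U$, one has*

$$p_w(\theta+\zeta)-p_w(\theta)=\int_0^1\zeta\cdot\nabla p_w(\theta+t\zeta)\,dt. \tag{16}$$

The exponent is sharp in both statements. In (10) with $v$ frozen at 0, every $w\neq0$ gives $p_w'(u)\sim|w|/(2\sqrt{-u})$ as $u\uparrow0$. The measure in (15) is then of exact order $T^{-2}$. The derivative is integrable near 0 to every positive power less than 2, yet all $u>0$ are infeasible.

PROOF OF THEOREM 4. We discard the null sets of tilts excluded in Theorems 1 and 2. By [1, Theorem 4] and Fubini's theorem, we may also assume that almost every feasible $\theta$ belongs to $\Omega_w$.

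We first show that, for almost every $w$,

$$\mathcal H^{\mu-1}\{\theta\mid\text{some feasible }x\text{ has more than one multiplier}\}=0. \tag{17}$$

Parameterize all solutions of (a) by $(x,v,\tau)\in R^{n+\mu}$, setting

$$y_i=\max\{\tau_i,0\},\quad u_i=-f_i(v,x)+\min\{\tau_i,0\}\quad(i\leq s),$$

$$y_i=\tau_i,\quad u_i=-f_i(v,x)\quad(i>s),\qquad w=-\nabla_xl(v,x,y).$$

Both $w$ and $\theta$ are locally Lipschitz functions of $(x,v,\tau)$. The set $A$ of points $(x,v,\tau)$ at which the constraint gradients are dependent is $\mathcal H^{n+\mu}$-null.

By Eilenberg's inequality [13, 2.10.25], an $\mathcal H^{j+k}$-null set meets $\mathcal H^k$-almost every fiber of a locally Lipschitz mapping between Euclidean spaces in an $\mathcal H^j$-null set. Apply this to $w$. For almost every $w$, the fiber $A_w$ is $\mathcal H^\mu$-null. Apply it next to $\theta$ and the set $A_w$. For $\mathcal H^{\mu-1}$-almost every $\theta$, the resulting fiber is $\mathcal H^1$-null. But if some $x$ has two multipliers, this fiber contains a line segment. This proves (17).

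Fix such a $w$, and take $\theta\in\Sigma_w$ outside the set in (17). Since $Y_0(\theta)\neq\{0\}$, some optimal $\bar x$ has a vector $\eta$ as in (9). If $y$ were a multiplier for $\bar x$, then $y+\eta$ would be another. Hence $\bar x$ has no multiplier. Farkas' lemma gives an $h$ such that, at $(v,\bar x)$,

$$(\nabla_xf_0+w)\cdot h<0,\qquad\nabla_xf_i\cdot h\leq0\ \ (i\leq s\text{ active}),\qquad\nabla_xf_i\cdot h=0\ \ (i>s).$$

For small $t>0$, the point $\bar x+th$ becomes feasible after a change of size $O(t^2)$ in $u$. It lowers the objective by at least a fixed positive multiple of $t$. Consequently there is a $\kappa>0$ such that

$$p_w(\theta')<p_w(\theta)-\kappa|\theta'-\theta|^{1/2}\quad\text{for some points }\theta'\text{ arbitrarily near }\theta. \tag{18}$$

Now suppose $\mathcal H^{\mu-1}(U\cap\Sigma_w)>0$. By countable subadditivity, we can fix an open ball $B\subset U$ and numbers $\beta$ and $\kappa>0$ such that

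$$D=\{\theta\in B\mid p_w(\theta)<\beta\text{ and (18) holds}\}$$

has positive $\mathcal H^{\mu-1}$ measure. By (3), the function $\tilde p=\min\{p_w,\beta\}$ on $B$ can be computed with $x$ restricted to a fixed cube. Thus $\tilde p$ and $D$ are definable in the o-minimal structure of globally subanalytic sets. We shall use the $\mathcal C^1$ cell decomposition and monotonicity theorems for that structure [14, §4].

By cell decomposition, $D$ contains a definable $\mathcal C^1$ hypersurface on which $\tilde p$ is $\mathcal C^1$. After shrinking it and permuting coordinates, write it as $\{(z,\gamma(z))\mid z\in O\}$, where $O\subset R^{\mu-1}$ is an open ball and both $\gamma$ and $z\mapsto\tilde p(z,\gamma(z))$ are Lipschitz. (For $\mu=1$, $O$ is a point with counting measure.) For $z\in O$ and small $|t|$, put

$$g(z,t)=\tilde p(z,\gamma(z)+t)-\tilde p(z,\gamma(z)).$$

If $\theta=(\bar z,\gamma(\bar z))$ and $\theta'=(z,\gamma(z)+t)$ are as in (18), then for a fixed constant $C>0$,

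$$|t|\leq C|\theta'-\theta|,\qquad g(z,t)<-\kappa|\theta'-\theta|^{1/2}+C|\theta'-\theta|.$$

Let $\epsilon=\kappa/(2\sqrt C)$. It follows that every neighborhood of every point $(\bar z,0)$ contains a point with $g(z,t)<-\epsilon|t|^{1/2}$. The definable sets

$$O_j=\{z\in O\mid g(z,t)\geq-\epsilon|t|^{1/2}\text{ whenever }|t|<1/j\}$$

therefore have empty interior, and so have measure zero. After reversing the last coordinate if necessary, we obtain a set of $z$ of positive measure for each of which

$$\chi(t)=g(z,t)+\epsilon\sqrt t$$

is negative at arbitrarily small $t>0$.

For such a $z$, the monotonicity theorem gives an interval $(0,\delta)$ on which $\chi$ is negative and of class $\mathcal C^1$, with derivative of constant sign. Lower semicontinuity forces $\chi(t)\to0$ as $t\downarrow0$. The sign is therefore negative. On this interval we have $\tilde p=p_w<\beta$, and

$$\frac{\partial}{\partial t}\,p_w(z,\gamma(z)+t)<-\frac\epsilon{2\sqrt t}.$$

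One value of $\delta$ serves for a set $O'$ of $z$ having positive measure. For large $T$, the points $(z,\gamma(z)+t)$ with $z\in O'$ and $0<t<\epsilon^2/4T^2$ form a set of measure $\epsilon^2\operatorname{meas}(O')/4T^2$. They are feasible, so almost all of them belong to $\Omega_w$, and at these $|\nabla p_w|>T$. This is (15). ∎

PROOF OF THE COROLLARY. Square integrability is incompatible with (15), so $\mathcal H^{\mu-1}(U\cap\Sigma_w)=0$. Fix $\zeta\neq0$. Almost every line parallel to $\zeta$ then misses $U\cap\Sigma_w$. By Fubini's theorem, we may also require that almost every feasible point of the line lie in $\Omega_w$, and that $|\nabla p_w|^2$ be integrable over its intersection with $U\cap\Omega_w$.

Consider a compact segment of such a line lying in $U$. Its feasible points form a relatively open set on which $p_w$ is locally Lipschitz with integrable derivative. Thus $p_w$ is bounded on each component of this set, and lower semicontinuity shows that the component is closed. The segment is therefore either wholly infeasible or wholly feasible. In the second case (16) holds on it.

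Taking the coordinate directions for $\zeta$, we see that the characteristic function of the feasible parameters has zero distributional gradient in $U$. Since $U$ is connected, this function is constant almost everywhere. At a feasible point of $U$, Theorem 2 gives $0\in Y_0=G_0$, so the open set $U\cap\Omega_w$ is nonempty. The constant is therefore 1, and both conclusions follow. ∎
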